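\documentclass[letterpaper,10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\LMI}{\mathrm{LMI}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cT}{\mathcal{T}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\allowdisplaybreaks

\title{\bf Limits of Feedback for Lur'e Systems with Vector Signals:\\
When the Contractivity LMIs Are Necessary\\ for Every Causal Controller}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Known linear matrix inequalities (LMIs) decide whether constant gains can make
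a Lur'e system contracting in a Euclidean norm. We ask whether any other
controller can succeed when these LMIs are infeasible. The controller may be
nonlinear, dynamic, and tailored to the nonlinearity. It must drive the state
exponentially to a reference, under a shared disturbance that it cannot
foresee. The answer depends on the dimension $d$ of the signals, on whose
coordinates the linear part acts identically. If $d$ is at least twice the
order of the linear part, the LMIs are necessary. For every $d\ge2$, they are
necessary up to a factor $45\sqrt{n_\Psi}$ in the Lipschitz constant, where
$n_\Psi$ is the number of output channels of the nonlinearity. This factor does
not depend on the order. Both results hold in continuous and discrete time.
Discrete-time examples show that no finite factor exists for $d=1$, and that
exactness for all plants requires $d$ to grow linearly with the order. Finally,
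in discrete time with $d\ge2$, we show that full preview of the reference
replaces the LMI by a rank condition.
\end{abstract}

\section{INTRODUCTION}

A contracting system forgets its initial state at an exponential rate, whatever
additive input drives it \cite{LS,Bullo}. This property underlies many designs
for tracking, synchronization, and tube-based predictive control. It is
therefore important to know which plants can be given the property by feedback.

For Lur'e systems, incremental quadratic constraints lead to sufficient
conditions in the form of LMIs \cite{DC,GATA,GPKB}. Shima, Davydov, and Bullo
\cite{SDB} gave design LMIs for Lipschitz, incrementally sector bounded, and
monotone nonlinearities, and proved them necessary as well; see also \cite{SB}.
Their necessity concerns one architecture: constant gains and one Euclidean
norm, both shared by all nonlinearities in the class.

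A designer who finds the LMI infeasible thus learns little about the plant. A
state-dependent metric \cite{MS}, an adaptive law, or a predictive controller
might still succeed. The doubt is well founded, since nonlinear feedback can
outperform linear feedback under memoryless uncertainty \cite{Petersen,BM}. We
study when infeasibility is a limitation of feedback itself.

\paragraph*{Contributions}
We let each signal take values in $\R^d$, with the linear part acting in the
same way on each coordinate. This is the usual structure of vehicles and
formations in the plane or in space, and of optimization algorithms. The LMIs
do not depend on $d$, but the power of nonlinear control does. Let $n_x$, $n_y$,
and $n_\Psi$ count the $\R^d$-valued states, inputs of the nonlinearity, and
outputs of the nonlinearity, where $n_y\le n_x$.

\noindent 1) For $d\ge n_x+n_y$, no causal controller improves on the LMI in
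worst-case rate or Lipschitz constant (Theorem~\ref{thm:exact}). One fixed
nonlinearity defeats every controller, even those designed for it. The result
covers continuous and discrete time, and extends to the sector bounded and
monotone classes (Corollary~\ref{cor:sector}).

\noindent 2) For every $d\ge2$ and plants of any order, no causal controller
tolerates more than $45\sqrt{n_\Psi}$ times the Lipschitz constant allowed by
the LMI (Theorem~\ref{thm:planar}). The proof builds a worst-case disturbance
from a complex martingale, whose energy is controlled through the reproducing
kernel thesis for Hankel operators.

\noindent 3) Both conditions on $d$ are needed (Theorem~\ref{thm:sharp}). For
$d=1$, a third-order discrete-time plant has an infinite gap. For each $d$,
exactness fails for a discrete-time plant with $n_x+n_y=300d$.

\noindent 4) Causality is needed as well. In discrete time with $d\ge2$,
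controllers that know the whole reference in advance are limited exactly by a
Hautus-type rank condition (Theorem~\ref{thm:preview}).

\paragraph*{Notation}
We write $|\cdot|$ and $\langle\cdot,\cdot\rangle$ for the Euclidean (Frobenius)
norm and inner product, $\|\cdot\|$ for the induced norm, and $^*$ for the
adjoint. We set $\mathrm{He}(X)=X+X^\top$ and $a_+=\max\{a,0\}$. Symmetric
matrices are identified with their quadratic forms.

\section{PRELIMINARIES}

\subsection{Lur'e Dynamics and Causal Controllers}

We study the continuous-time (CT) and discrete-time (DT) plants
\begin{equation}\label{eq:plant}
 \dot x\ \ \text{or}\ \ x^+\;=\;Ax+Bu+B_\Psi\Psi(Cx)+\omega .
\end{equation}
Here $x\in\R^{n_x\times d}$ is the state, $u\in\R^{n_u\times d}$ the input,
$\omega$ a disturbance, and $\Psi\colon\R^{n_y\times d}\to\R^{n_\Psi\times d}$.
The real matrices $A,B,B_\Psi,C$ multiply from the left, while $\Psi$ may
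couple the $d$ columns. As in \cite{SDB}, the following holds throughout.

\begin{assumption}\label{ass:C}
$C$ has full row rank.
\end{assumption}

A \emph{reference} is a solution $(x^\circ,u^\circ)$ of \eqref{eq:plant} for
some $\omega$. In CT, inputs and disturbances are locally integrable. A
\emph{controller} is any map that assigns an input $u$ to each reference and
initial state $x(0)$. The state $x$ then solves \eqref{eq:plant} with the same
$\omega$. The controller is \emph{causal} if, for every $t$, the input on
$[0,t]$ is determined by $x(0)$ and the reference on $[0,t]$. In DT, it can
thus use $x(0),\dots,x(t)$ and $\omega(0),\dots,\omega(t-1)$, but not
$\omega(t)$. With $e=x-x^\circ$ and $v=u-u^\circ$,
\begin{equation}\label{eq:error}
 \dot e\ \ \text{or}\ \ e^+\;=\;Ae+Bv+B_\Psi w,\qquad
 w=\Psi(Cx^\circ+Ce)-\Psi(Cx^\circ).
\end{equation}
We fix a rate $\eta\ge0$ in CT, or a factor $\eta\in(0,1]$ in DT.

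\begin{definition}[Incremental stabilizability]\label{def:stab}
The plant with nonlinearity $\Psi$ is \emph{$\eta$-stabilizable} if there are a
causal controller and constants $M,\eta'$ such that, for all references,
initial states, and $t\ge0$,
\[
 |e(t)|\le M\ee^{-\eta't}|e(0)|,\ \ \eta'>\eta\quad\text{(CT)},\qquad
 |e(t)|\le M(\eta')^{t}|e(0)|,\ \ 0<\eta'<\eta\quad\text{(DT)}.
\]
The controller and both constants may depend on $\Psi$.
\end{definition}

\begin{remark}
The definition requires no metric, no bound on $u$, and no regularity of the
controller. Suppose a feedback $k(t,x)$ gives the closed loop such an
incremental bound, uniformly over additive inputs. Then
$u=u^\circ+k(t,x)-k(t,x^\circ)$ meets the definition, because $x$ and $x^\circ$
both solve that closed loop with input $\omega+B(u^\circ-k(t,x^\circ))$. In
particular, contraction in an arbitrary norm is covered.
\end{remark}

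\subsection{Nonlinearity Conditions and Design LMIs}

For $\rho>0$, we call $\Psi$ \emph{$\rho$-Lipschitz} if
$|\Psi(y)-\Psi(y')|\le\rho|y-y'|$ for all $y,y'$. The norm weights of
\cite{SDB} can be absorbed into $C$ and $B_\Psi$. Put
$B_{\rm cl}=B_\Psi+BK_\Psi$. We denote by $\LMI(\rho)$ the strict version of the
design inequality of \cite[Theorems 1 and 2]{SDB}, in the unknowns $W\succ0$,
$Z$, and $K_\Psi$:
\begin{align*}
 &\begin{bmatrix}
 \mathrm{He}(AW+BZ)+2\eta W&B_{\rm cl}&WC^\top\\
 B_{\rm cl}^\top&-I&0\\
 CW&0&-\rho^{-2}I
 \end{bmatrix}\prec0&&\text{(CT)},\\
 &\begin{bmatrix}
 -\eta^2W&0&WC^\top&(AW+BZ)^\top\\
 0&-I&0&B_{\rm cl}^\top\\
 CW&0&-\rho^{-2}I&0\\
 AW+BZ&B_{\rm cl}&0&-W
 \end{bmatrix}\prec0&&\text{(DT)}.
\end{align*}

Let $\Theta\succ0$ and $0\ne\Gamma\in\R^{n_\Psi\times n_y}$. We call $\Psi$
\emph{incrementally sector bounded} if
$\langle w,\Theta(w-\Gamma(y-y'))\rangle\le0$ whenever $w=\Psi(y)-\Psi(y')$.
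When $\Gamma\succ0$, we call $\Psi$ \emph{symmetric monotone} if it is
differentiable and its Jacobian is self-adjoint and lies between $0$ and the
map $y\mapsto\Gamma y$.

The impossibility results for causal controllers use one nonlinearity, which
does not depend on the plant matrices. It is constructed in
Appendix~\ref{app:lemmas}.

\begin{lemma}[Test nonlinearity]\label{lem:test}
Given $\rho,d,n_y,n_\Psi$, there is a differentiable $\rho$-Lipschitz map
$\Psi_\rho$ with the following property. Let $q\in\R^{n_\Psi\times d}$ and
$r\in\R^{n_y\times d}$ satisfy $|r|\le\rho|q|$, and let $\varepsilon>0$. Then
every neighborhood of the origin contains a ball on which $\Psi_\rho$ is affine,
with linear part $\Delta$ satisfying $|\Delta^*q-r|\le\varepsilon|q|$. If
$n_y=n_\Psi$, the Jacobian of $\Psi_\rho$ is self-adjoint everywhere.
\end{lemma}

\section{MAIN RESULTS}

Subsection~\ref{sec:nec} gives the two necessity theorems.
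Subsection~\ref{sec:sharp} examines their hypotheses, and
Subsection~\ref{sec:compare} relates them to earlier results.

\subsection{Necessity among all causal controllers}\label{sec:nec}

\begin{theorem}[Exact necessity]\label{thm:exact}
Consider the CT or DT plant \eqref{eq:plant} under Assumption~\ref{ass:C}, with
$d\ge n_x+n_y$. The following are equivalent:
\begin{enumerate}
\item[1)] $\LMI(\rho)$ is feasible.
\item[2)] The plant is $\eta$-stabilizable for every $\rho$-Lipschitz $\Psi$.
\item[3)] The plant is $\eta$-stabilizable for $\Psi=\Psi_\rho$.
\end{enumerate}
The implications 1) $\Rightarrow$ 2) $\Rightarrow$ 3) hold for every $d\ge1$.
\end{theorem}

\begin{corollary}[Sector bounded and monotone models]\label{cor:sector}
In the setting of Theorem~\ref{thm:exact}, the plant is $\eta$-stabilizable for
every incrementally sector bounded $\Psi$ if and only if the design LMI of
\cite[Theorem 3]{SDB} in CT, or of \cite[Theorem 4]{SDB} in DT, is strictly
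feasible. If $\Gamma\succ0$ and $\Theta=\Gamma^{-1}$, the same equivalence
holds for the symmetric monotone class.
\end{corollary}

Appendix~\ref{app:exact} proves both statements. For a large network of agents
in the plane or in space, $d$ is far below $n_x$. The next theorem, proved in
Appendix~\ref{app:planar}, covers this case with a loss that does not grow with
$n_x$, $n_u$, or $n_y$.

\begin{theorem}[Necessity up to an order-independent factor]\label{thm:planar}
Consider the CT or DT plant \eqref{eq:plant} under Assumption~\ref{ass:C}, with
$d\ge2$. If the plant is $\eta$-stabilizable for $\Psi=\Psi_\rho$, then
\[
 \LMI\Bigl(\frac{\rho}{45\sqrt{n_\Psi}}\Bigr)\ \text{ is feasible.}
\]
\end{theorem}

\begin{remark}
The proofs use only $u^\circ=0$ and arbitrarily small references, disturbances,
and initial errors. Both theorems therefore remain true if
Definition~\ref{def:stab} is required only for small signals.
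\end{remark}

\subsection{The roles of dimension and causality}\label{sec:sharp}

\begin{theorem}[Low signal dimension]\label{thm:sharp}
Consider DT plants with $\eta=1$.
\begin{enumerate}
\item[1)] There is a plant with $n_x=3$ and $n_u=n_y=n_\Psi=1$ for which
$\LMI(1)$ is infeasible, but which for $d=1$ is $1$-stabilizable for every
Lipschitz $\Psi$, whatever its Lipschitz constant.
\item[2)] For every $d\ge1$, there are $\rho>1$ and a plant with $n_x=200d$ and
$n_u=n_y=n_\Psi=100d$ for which $\LMI(1)$ is infeasible, but which is
$1$-stabilizable for every $\rho$-Lipschitz $\Psi$.
\end{enumerate}
\end{theorem}

Thus, in DT, the bound $d\ge2$ in Theorem~\ref{thm:planar} is optimal, and the
bound on $d$ in Theorem~\ref{thm:exact} is optimal up to a constant factor. The
examples are in Appendix~\ref{app:sharp}.

We say that the plant is \emph{$\eta$-stabilizable with preview} if
Definition~\ref{def:stab} holds for a controller that need not be causal.

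\begin{theorem}[Full preview]\label{thm:preview}
Consider the DT plant \eqref{eq:plant} with $d\ge2$. The following are
equivalent:
\begin{enumerate}
\item[1)] $\operatorname{rank}\,[\,A+B_\Psi\Delta C-zI,\ B\,]=n_x$ for all
$z\in\C$ with $|z|\ge\eta$ and all $\Delta\in\C^{n_\Psi\times n_y}$ with
$\|\Delta\|\le\rho$.
\item[2)] The plant is $\eta$-stabilizable with preview for every
$\rho$-Lipschitz $\Psi$.
\end{enumerate}
\end{theorem}

Appendix~\ref{app:preview} contains the proof.

\subsection{Comparison with earlier results}\label{sec:compare}

\subsubsection{Restricted controllers or certificates}
The necessity results of \cite{SDB,SB} assume a common quadratic norm, as does
the equivalence of quadratic stabilizability with $H^\infty$ control
\cite{KPZ}. For a fixed linear time-invariant controller and $d\ge2$, constant
complex gains show that the small-gain bound is tight \cite{HP}. That argument
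does not apply to controllers that know $\Psi$. Against them, constant gains
yield only the rank condition of Theorem~\ref{thm:preview}, which can hold for
all $\rho$ when the LMI does not (Section~\ref{sec:example}). Kharitenko and
Scherer \cite{KS} showed that a stability test becomes exact when the signal
dimension is enlarged. We borrow that viewpoint; their result concerns the
analysis of a fixed loop.

\subsubsection{Unrestricted controllers}
Classical results on the optimality of linear controllers concern induced
$L^2$ gains or dynamic uncertainty \cite{KP,PT}. There the adversary may store
energy and release it later. Here it must obey $|w(t)|\le\rho|Ce(t)|$ at every
instant, whatever the controller does. Part 1) of Theorem~\ref{thm:sharp},
which is in the spirit of \cite{Petersen,BM}, shows that the distinction
matters. The feedback capability thresholds of \cite{XG,Liu} concern
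boundedness of a fully actuated plant with an unknown nonlinearity. Our results
concern incremental rates for general linear parts, even when the nonlinearity
is known.

\section{EXAMPLE OF A DESIGN LIMIT}\label{sec:example}

Consider an agent with position $\xi\in\R^{1\times d}$, a Lipschitz drift, and
an input delay $\tau\ge1$:
\[
 \xi^+=\xi+\Psi(\xi)+z_1,\qquad z_j^+=z_{j+1}\ \ (j<\tau),\qquad z_\tau^+=u .
\]
Let $\eta=1$, and let $T_\tau$ be the $\tau\times\tau$ lower triangular matrix
of ones. Then $\LMI(\rho)$ is feasible exactly when
\[
 \rho<\rho_\tau\coloneqq\|T_\tau\|^{-1}=2\sin\frac{\pi}{4\tau+2}.
\]
Indeed, the LMI makes the $\ell^2$ gain from $w$ to $\xi$ less than $1/\rho$.
Over the first $\tau$ steps this map is $T_\tau$ for all gains, so
$\rho<\rho_\tau$.

Conversely, suppose the LMI is infeasible. Take $p,r,f$ from
Lemma~\ref{lem:dual} below and write $p=fD$ with $\|D\|\le1$. The rows of this
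identity show that $q=B_\Psi^\top p$ satisfies $q\ne0$, $qD^\tau=0$, and
$q=(q+r)D$. With $E=(I-DD^\top)^{1/2}$, the finitely supported sequences
$q_t=qD^tE$ and $r_t=rD^tE$ have $\ell^2$ norms $|q|$ and $|r|$. They satisfy
$q_t=r_{t+1}+\dots+r_\tau$. Hence $|q|\le\|T_\tau\||r|\le\rho\|T_\tau\||q|$,
so $\rho\ge\rho_\tau$.

By Theorem~\ref{thm:exact}, $\rho_\tau$ is the exact limit of all causal
controllers when $d\ge\tau+2$. By Theorem~\ref{thm:planar}, the limit lies in
$[\rho_\tau,45\rho_\tau]$ for every $d\ge2$. With preview there is no limit,
since $(A+B_\Psi\Delta C,B)$ is controllable for every $\Delta$.

\section{CONCLUSION}

For Lur'e systems with vector signals, the design LMIs describe what causal
feedback can achieve. They do so exactly when $d\ge n_x+n_y$, and within a
factor $45\sqrt{n_\Psi}$ when $d\ge2$. Scalar signals and preview each allow an
unbounded improvement in discrete time. We have not determined the best
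constant in Theorem~\ref{thm:planar} or its true dependence on $n_\Psi$. It
also remains open whether, for fixed $n_\Psi$, the factor tends to one as
$d\to\infty$ uniformly in the order.

\section*{APPENDIX}
\appendix

\section{PROOF OF LEMMA \ref{lem:test} AND TWO DUALITY LEMMAS}\label{app:lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:test}]
Let $\mathcal D$ be the set of linear maps
$\R^{n_y\times d}\to\R^{n_\Psi\times d}$ of norm at most $\rho$, restricted to
self-adjoint maps if $n_y=n_\Psi$. If $|r|\le\rho|q|$, some
$\Delta\in\mathcal D$ has $\Delta^*q=r$: take a map of rank at most one, or a
multiple of a reflection. Choose a sequence $(\Delta_j)_{j\ge1}$ dense in
$\mathcal D$, with $\|\Delta_j\|<\rho$, in which each term recurs infinitely
often.

Let $\chi_0\colon\R\to[0,1]$ be smooth, equal to $1$ on $(-\infty,-1]$ and to
$0$ on $[0,\infty)$. Put $\chi_j(y)=\chi_0(\delta_j\log|y|)$ and
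\[
 \Phi_j(y)=\chi_j(y)\Delta_jy\quad(n_y\ne n_\Psi),\qquad
 \Phi_j(y)=\nabla\bigl(\tfrac12\chi_j(y)\langle y,\Delta_jy\rangle\bigr)
 \quad(n_y=n_\Psi).
\]
The Jacobian of $\Phi_j$ is $\chi_j\Delta_j+O(\delta_j)$, uniformly in $y$. For
small $\delta_j>0$, the smooth map $\Phi_j$ is therefore $\rho$-Lipschitz. It
equals $\Delta_j$ near zero and vanishes outside the unit ball. Fix $y_0$ with
$|y_0|=1$ and set
\[
 \Psi_\rho(y)=\sum_{j\ge1}8^{-j}\Phi_j\bigl(8^j(y-2^{-j}y_0)\bigr).
\]
The summands have disjoint supports, and $\Psi_\rho(y)=o(|y|)$ at the origin.
The stated properties follow.
\end{proof}

The next lemma uses standard elimination and semidefinite duality; see
\cite{BV} for such arguments. For vectors or matrices $p,r$, we write
$f=A^\top p+C^\top r$.

\begin{lemma}\label{lem:dual}
$\LMI(\rho)$ is feasible if and only if some $W\succ0$ satisfies
\begin{equation}\label{eq:dual}
 \mathcal E_W(p,r)+|B_\Psi^\top p|^2-\rho^{-2}|r|^2<0
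 \quad\text{for all vectors }(p,r)\ne0\text{ with }B^\top p=0,
\end{equation}
where $\mathcal E_W=2p^\top W(f+\eta p)$ in CT and
$\mathcal E_W=\eta^{-2}f^\top Wf-p^\top Wp$ in DT. If it is infeasible, there
are real matrices $p\ne0$ and $r$, with $m=n_x+n_y$ columns, such that
\begin{gather}
 B^\top p=0,\qquad |r|\le\rho|B_\Psi^\top p|,\label{eq:cert1}\\
 B^\top f=0,\ \ \mathrm{He}(fp^\top)+2\eta pp^\top\succeq0\ \ \text{(CT)},
 \qquad ff^\top\succeq\eta^2pp^\top\ \ \text{(DT)}.\label{eq:cert2}
\end{gather}
\end{lemma}

\begin{proof}
Put $K=ZW^{-1}$. By a Schur complement, $\LMI(\rho)$ is the inequality in
\eqref{eq:dual} for all $(p,r)\ne0$, with $A+BK$ and $B_{\rm cl}$ in place of
$A$ and $B_\Psi$. Restricting to $B^\top p=0$ gives \eqref{eq:dual}.

For the converse in CT, Finsler's lemma allows the choice $K_\Psi=0$ and
$Z=-\mu B^\top$ with $\mu$ large. In DT, let $\Pi$ be the $W$-orthogonal
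projection onto $\ker B^\top$. It has the form $\Pi=I+L^\top B^\top$. With
$K=LA$ and $K_\Psi=LB_\Psi$, the closed-loop form at $(p,r)$ equals the form in
\eqref{eq:dual} at $(\Pi p,r)$ minus $(p-\Pi p)^\top W(p-\Pi p)$. It is
therefore negative definite.

Now suppose the LMI is infeasible. Consider the forms
$\mathcal E_W+\mu(|B_\Psi^\top p|^2-\rho^{-2}|r|^2)$ on
$\ker B^\top\times\R^{n_y}$, with $W\succ0$ and $\mu>0$. They make up a convex
cone that contains no negative definite form. By separation, some nonzero
$Y\succeq0$ on this space has a nonnegative trace pairing with all of them.
Factor $Y$ as $[p;r][p;r]^\top$, where $[p;r]$ stacks $p$ on $r$ and has $m$
columns. Varying $W$ and $\mu$ gives \eqref{eq:cert1} and the matrix
inequalities in \eqref{eq:cert2}. If $p=0$, then $r=0$ and $Y=0$, so $p\neq0$.

It remains to arrange $B^\top f=0$ in CT. Project the rows of $r$ onto the row
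space of $p$. This preserves $fp^\top$, does not increase $|r|$, and puts the
rows of $f$ in that row space. The matrix
$\Sigma=\mathrm{He}(fp^\top)+2\eta pp^\top\succeq0$ has $B^\top\Sigma B=0$.
Hence $0=B^\top\Sigma=B^\top fp^\top$, and so $B^\top f=0$.
\end{proof}

Inequality \eqref{eq:cert1} bounds only a sum over columns. To defeat a
controller, we need the bound at every instant along a random trajectory.

\begin{lemma}\label{lem:obstruction}
Let $d\ge1$, and suppose the plant is $\eta$-stabilizable for $\Psi_\rho$. Let
$p,r$ have $m$ columns and satisfy $B^\top p=0$ and \eqref{eq:cert2}. Then
there is $D\in\R^{m\times m}$ with $\|D\|<1$ and the following property. If
random matrices $c_0,c_1,\ldots\in\R^{m\times d}$, each with finitely many
values, satisfy
\begin{equation}\label{eq:process}
 \E[c_{k+1}\mid c_0,\dots,c_k]=Dc_k,\qquad
 |rc_k|\le\rho|B_\Psi^\top pc_k|,\qquad \sup_k\E|c_k|<\infty,
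\end{equation}
then $pc_k=0$ almost surely for all $k$.
\end{lemma}

\begin{proof}
Take $M,\eta'$ from Definition~\ref{def:stab}, and $\sigma$ strictly between
$\eta$ and $\eta'$. In DT, put $s=f/\sigma$ and choose $N\ge1$ with
$M(\eta'/\sigma)^N\le1/4$. In CT, choose $T>0$ with
$M\ee^{-(\eta'-\sigma)T}\le1/4$, and put $h=T/N<1$ and $s=p+h(f+\sigma p)$; the
integer $N$ is fixed below. By \eqref{eq:cert2},
\[
 ss^\top\succeq(\eta/\sigma)^2pp^\top\ \ \text{(DT)},\qquad
 ss^\top\succeq(1+2h(\sigma-\eta))pp^\top\ \ \text{(CT)}.
\]
Thus $p=sD$ for some $D$ with $\|D\|<1$.

Let \eqref{eq:process} hold. Write $p_k=pc_k$, $r_k=rc_k$, $s_k=sc_k$, and
$q_k=B_\Psi^\top p_k$. Let $\E_j$ denote expectation given $c_0,\dots,c_j$, so
that $\E_{k-1}s_k=p_{k-1}$. We claim that
\begin{equation}\label{eq:claim}
 |p_j|\le\frac14\E_j|p_{j+N}|+\frac1{4N}\sum_{k=1}^N\E_j|p_{j+k}|.
\end{equation}
The lemma follows, since the finite number $\sup_k\E|p_k|$ is then at most half
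of itself. By conditioning, we may take $j=0$ and $p_0\ne0$ deterministic.

\emph{The reference.} For each possible value of $(q_k,r_k)$, $1\le k\le N$,
choose a ball from Lemma~\ref{lem:test}. Call its center $y_k$ and its linear
part $\Delta_k$, so that $|\Delta_k^*q_k-r_k|\le\varepsilon|q_k|$. Let
$C^\dagger$ be a right inverse of $C$, and take $u^\circ=0$. In DT, set
$x^\circ(k-1)=C^\dagger y_k$. In CT, start from $x^\circ(0)=0$. On
$[(k-1)h,kh]$, move $x^\circ$ linearly to $C^\dagger y_k$ in time $h^2$ and
then hold it there. Extend $x^\circ$ as a constant. Every such path is a
reference for a suitable $\omega$.

Take $e(0)=\alpha p_0/|p_0|$ with $\alpha>0$. Only finitely many balls occur,
and $|e(t)|\le M\alpha$. So, for small $\alpha$, we have $w=\Delta_kCe$
whenever $Cx^\circ=y_k$. Put $\tilde e_k=\sigma^{-k}e(k)$ in DT. In CT, put
$\tilde e(t)=\ee^{\sigma t}e(t)$ and $\tilde e_k=\tilde e(kh)$. These scaled
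errors are bounded by $M\alpha$, and $|\tilde e_N|\le\alpha/4$. By causality,
$\tilde e_k$ is a function of $c_0,\dots,c_k$.

\emph{One step.} We show that the parameters can be chosen so that
\begin{equation}\label{eq:step}
 |\langle p_k,\tilde e_k\rangle-\langle s_k,\tilde e_{k-1}\rangle|
 \le\frac{\alpha|p_k|}{4N}.
\end{equation}
In DT, the input drops out of \eqref{eq:error} because $B^\top p_k=0$. The
difference equals
$\sigma^{-1}\langle\Delta_k^*q_k-r_k,C\tilde e_{k-1}\rangle$, so a small
$\varepsilon$ suffices.

In CT, let $\bar p(t)$ pass linearly from $s_k$ to $p_k$ on $[(k-1)h,kh]$. Then
$B^\top\bar p=0$ by \eqref{eq:cert2}, and
$\dot{\bar p}=-(A+\sigma I)^\top p_k-C^\top r_k$. With
$\tilde w=\ee^{\sigma t}w$,
\[
 \frac{d}{dt}\langle\bar p,\tilde e\rangle
 =\langle\bar p-p_k,(A+\sigma I)\tilde e+B_\Psi\tilde w\rangle
 +\bigl(\langle q_k,\tilde w\rangle-\langle r_k,C\tilde e\rangle\bigr).
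\]
Take $\varepsilon=h$. We have $|r_k|\le\rho\|B_\Psi\||p_k|$ and
$|\tilde w|\le\rho|C\tilde e|$. The first term is therefore
$O(hM\alpha|p_k|)$. So is the second, except during the transition of length
$h^2$, when it is $O(M\alpha|p_k|)$. The implied constants depend only on
$A,B_\Psi,C,\rho,\sigma$. The integral is thus $O(h^2M\alpha|p_k|)$. Since
$h=T/N$, \eqref{eq:step} holds for a large $N$ that does not depend on the
process.

Finally,
$\E\langle s_k,\tilde e_{k-1}\rangle=\E\langle p_{k-1},\tilde e_{k-1}\rangle$
and $\langle p_0,\tilde e_0\rangle=\alpha|p_0|$. Taking expectations in
\eqref{eq:step} and summing over $k$ gives \eqref{eq:claim}.
\end{proof}

\section{PROOF OF THEOREM \ref{thm:exact} AND COROLLARY \ref{cor:sector}}
\label{app:exact}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
The implication 1) $\Rightarrow$ 2) is the sufficiency argument of \cite{SDB}.
Take $v=ZW^{-1}e+K_\Psi w$ and $V(e)=\langle e,W^{-1}e\rangle$. Schur
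complements, a congruence, and a sum over columns turn the LMI into
\begin{equation}\label{eq:diss}
 \dot V+2\eta V<|w|^2-\rho^2|Ce|^2\ \ \text{(CT)},\qquad
 V(e^+)-\eta^2V(e)<|w|^2-\rho^2|Ce|^2\ \ \text{(DT)}
\end{equation}
for all $(e,w)\ne0$. By strictness, $\eta$ can be replaced by a slightly better
$\eta'$. The right sides are nonpositive along \eqref{eq:error}, which gives
2). The implication 2) $\Rightarrow$ 3) is immediate.

Suppose 3) holds and 1) fails. Take $p,r$ from Lemma~\ref{lem:dual} and $D$
from Lemma~\ref{lem:obstruction}. In a singular value decomposition of $D$,
replace each singular value by a random sign having that value as its mean.
This gives a random orthogonal matrix with mean $D$. Let $O_1,O_2,\dots$ be
independent copies of it. Since $d\ge m$, we may set
\[
 c_k=O_k\cdots O_1\,[\,I_m\ \ 0\,]\in\R^{m\times d}.
\]
Then $c_kc_k^\top=I_m$, so
$|rc_k|=|r|\le\rho|B_\Psi^\top p|=\rho|B_\Psi^\top pc_k|$. Thus
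\eqref{eq:process} holds with $pc_0\ne0$, contradicting
Lemma~\ref{lem:obstruction}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:sector}]
Choose $H$ of full row rank with $H^\top H=\Gamma^\top\Theta\Gamma/4$. If
$w=\Gamma y/2+\Theta^{-1/2}\hat w$, then
\begin{equation}\label{eq:loop}
 \langle w,\Theta(w-\Gamma y)\rangle=|\hat w|^2-|Hy|^2 .
\end{equation}
So the sector bounded maps are exactly
$\Psi(y)=\Gamma y/2+\Theta^{-1/2}\Phi(Hy)$ with $\Phi$ $1$-Lipschitz. Apply
Theorem~\ref{thm:exact}, with $\rho=1$, to the plant
$(A+B_\Psi\Gamma C/2,\,B,\,B_\Psi\Theta^{-1/2},\,HC)$. The strict sector LMIs of
\cite{SDB} state \eqref{eq:diss} with right side
$2\langle w,\Theta(w-\Gamma Ce)\rangle$. By \eqref{eq:loop}, this is $\LMI(1)$
for the new plant, after scaling $V$ and changing the gains invertibly.

Now let $\Theta=\Gamma^{-1}$ and $H=\Gamma^{1/2}/2$. The Jacobian of $\Psi$ is
$\frac12\Gamma^{1/2}(I+\Phi')\Gamma^{1/2}$. So $\Psi$ is symmetric monotone
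exactly when $\Phi$ is differentiable, $1$-Lipschitz, and has a self-adjoint
Jacobian. This class contains the test nonlinearity $\Psi_1$, so statement 3)
of Theorem~\ref{thm:exact} applies.
\end{proof}

\section{PROOF OF THEOREM \ref{thm:planar}}\label{app:planar}

With only two columns, we cannot keep $c_kc_k^\top=I_m$. Instead, we add noise
only when the constraint in \eqref{eq:process} is about to fail. This requires
a noise direction whose immediate effect is large compared with its later cost.

The next lemma supplies such a direction. It is a form of the reproducing
kernel thesis \cite{Bonsall,JP}. The constant and the argument through
Uchiyama's inequality follow Treil \cite{Treil}; we include a proof in matrix
form.

\begin{lemma}\label{lem:rkt}
Let $D$ be a complex square matrix with $\|D\|\le1$ and spectral radius less
than one. Let $q$ be a row vector, and put
$a^2=\sup_{|\lambda|<1}(1-|\lambda|^2)|q(I-\lambda D)^{-1}|^2$. Then
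$\sum_{t\ge0}|qD^tc|^2\le4\ee\,a^2|c|^2$ for every vector $c$.
\end{lemma}

\begin{proof}
Assume $a>0$. Let $d\nu=\frac2\pi\log\frac1{|z|}\,d\mathrm{Area}$ on the unit
disc, and let $\|\cdot\|_2$ be the $H^2$ norm. By Green's formula, the mean of a
smooth function $U$ on the unit circle is $U(0)+\int\partial\bar\partial U\,d\nu$.

Put $E=(I-DD^*)^{1/2}$, so that $\sum_tD^tE^2(D^*)^t=I$. Define
\[
 \psi(z)=zq(I-zD)^{-1}E,\qquad
 \varphi(z)=-a^{-2}(1-|z|^2)|q(I-zD)^{-1}|^2\in[-1,0].
\]
With $y=q(I-zD)^{-2}$, differentiation gives
$a^2\partial\bar\partial\varphi=|y|^2-|yD|^2=|\psi'|^2$. For a scalar or vector
function $X$ holomorphic near the closed disc,
\[
 \partial\bar\partial(\ee^\varphi|X|^2)
 =\ee^\varphi\bigl(|X|^2\partial\bar\partial\varphi+|X'+X\partial\varphi|^2\bigr)
 \ge\ee^{-1}a^{-2}|\psi'|^2|X|^2 .
\]
Green's formula, applied to $\ee^\varphi|X|^2$ and to $|X|^2$, yields
\begin{equation}\label{eq:uch}
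 \int|\psi'|^2|X|^2d\nu\le\ee\,a^2\|X\|_2^2,\qquad
 \int|X'|^2d\nu\le\|X\|_2^2 .
\end{equation}
Let $F=\sum_jF_jz^j$ be a scalar polynomial, and let
$G(z)=zc^*(I-zD)^{-1}E$, so that $\|G\|_2=|c|$. Comparing coefficients, and then
using Green's formula with $\psi(0)=0$, we get
\[
 \sum_j\overline{F_j}\,qD^jc=\langle\psi,FG\rangle_{H^2}
 =\int\psi'\,(F'G+FG')^*\,d\nu .
\]
By Cauchy--Schwarz and \eqref{eq:uch}, the modulus is at most
$2\sqrt{\ee}\,a\|F\|_2|c|$. Taking the supremum over $\|F\|_2\le1$ completes the
proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:planar}]
Suppose $\LMI(\rho/(45\sqrt{n_\Psi}))$ is infeasible. Take $p,r$ from
Lemma~\ref{lem:dual} at this level, and $D$ from Lemma~\ref{lem:obstruction}.
Let $q$ be a row of $\rho B_\Psi^\top p$ of largest norm. Then $|q|\ge45|r|$.

Identify $c\in\C^m$ with
$[\operatorname{Re}c,\operatorname{Im}c,0,\dots,0]\in\R^{m\times d}$. To
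contradict Lemma~\ref{lem:obstruction}, it suffices to find finitely valued
$c_k\in\C^m$, with $pc_k$ not identically zero, such that
\begin{equation}\label{eq:goal}
 \E_kc_{k+1}=Dc_k,\qquad|rc_k|\le|qc_k|,\qquad\sup_k\E|c_k|<\infty .
\end{equation}

\emph{Step 1: a noise direction.} Define seminorms by
$N_r(c)^2=\sum_{t\ge0}|rD^tc|^2$ and $N_q(c)^2=\sum_{t\ge0}|qD^tc|^2$. The
matrix $D$ increases neither of them. If $r=0$, take $c_k=D^kc$ with $pc\ne0$.
If some $c$ has $N_r(c)=0<N_q(c)$, again take $c_k=D^kc$.

In the remaining case, the least $\gamma$ with $N_q\le\gamma N_r$ is finite.
Summed over the columns of $(I-DD^\top)^{1/2}$, the values of $N_q^2$ and
$N_r^2$ total $|q|^2$ and $|r|^2$. Hence $\gamma\ge45$, which implies
$\gamma^2/(4\ee)>4\gamma+5$.

Apply Lemma~\ref{lem:rkt} on the quotient of $\C^m$ by the null space of $N_r$,
with norm $N_r$. Both $D$ and $q$ descend to this quotient. We obtain
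$|\lambda|<1$ and $\tilde c$ with $N_r(\tilde c)=1$ such that
\[
 \beta|qb|^2>4\gamma+5,\qquad\text{where}\quad
 \beta=1-|\lambda|^2,\quad b=(I-\lambda D)^{-1}\tilde c .
\]
The series $b=\sum_t\lambda^tD^t\tilde c$ gives $|rb|^2\le1/\beta$ and
$N_r(b)\le1/(1-|\lambda|)$. Therefore
\begin{equation}\label{eq:b1}
 \kappa\coloneqq|qb|^2-|rb|^2>4(\gamma+1)/\beta,\qquad N_r(Db)\le2/\beta .
\end{equation}
Put $J=D-\bar\lambda I$. For $N=N_r$ and $N=N_q$, expanding the squares gives
\[
 N(Jb)^2-N((I-\lambda D)b)^2=\beta\bigl(N(Db)^2-N(b)^2\bigr)\le0.
\]
Hence
\begin{equation}\label{eq:b2}
 N_r(Jb)\le1,\qquad N_q(Jb)\le\gamma .
\end{equation}

\emph{Step 2: the process.} Set $c_0=b$, $g_0=1$, and
$c_{k+1}=Dc_k+g_{k+1}b$, with $g_{k+1}\in\C$ chosen as follows. For $g\in\C$,
\[
 |q(Dc_k+gb)|^2-|r(Dc_k+gb)|^2
 =|qDc_k|^2-|rDc_k|^2+\operatorname{Re}(g\zeta_k)+\kappa|g|^2,
\]
where $\zeta_k\in\C$ is determined by $c_k$. Choose the phase of $g$ so that
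$\operatorname{Re}(g\zeta_k)=0$. This choice has no analogue for $d=1$. Choose
the modulus so that
\[
 \kappa|g|^2=\bigl(|rDc_k|^2-|qDc_k|^2\bigr)_+ .
\]
Let $g_{k+1}=\pm g$ with an independent fair sign. Since $\kappa>0$, the first
two conditions in \eqref{eq:goal} hold for all $k$, and $pc_0\ne0$.

\emph{Step 3: the total noise is finite.} From $|rc_k|\le|qc_k|$ and
$D=J+\bar\lambda I$, we get $|rDc_k|-|qDc_k|\le|rJc_k|+|qJc_k|$. Consequently,
\begin{equation}\label{eq:noise}
 \kappa|g_{k+1}|^2\le2|rDc_k|\,\bigl(|rJc_k|+|qJc_k|\bigr).
\end{equation}
Let $S_n=\sum_{k\le n}\E|g_k|^2$. The $g_k$ are orthogonal in $L^2$, and
$c_k=\sum_{j\le k}g_jD^{k-j}b$. So every matrix $L$ satisfies
\[
 \sum_{k\le n}\E|Lc_k|^2\le S_n\sum_{t\ge0}|LD^tb|^2 .
\]
Sum the expectations of \eqref{eq:noise} over $k\le n$. Cauchy--Schwarz,
\eqref{eq:b1}, and \eqref{eq:b2} give
\[
 \kappa(S_{n+1}-1)\le2N_r(Db)\bigl(N_r(Jb)+N_q(Jb)\bigr)S_n
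 \le\frac{4(\gamma+1)}{\beta}S_n .
\]
The last coefficient is less than $\kappa$, so $(S_n)$ is bounded. Taking $L=I$
gives $\sum_k\E|c_k|^2<\infty$, which completes \eqref{eq:goal}.
\end{proof}

\section{PROOF OF THEOREM \ref{thm:sharp}}\label{app:sharp}

\begin{proof}[Proof of 1)]
Let $R$ be a planar rotation by an irrational multiple of $\pi$, and consider
\[
 \xi^+=R\bigl(\xi+[y;\Psi(y)]\bigr),\qquad y^+=u .
\]
For $d=2$, identify rows with complex numbers and take $\Psi(y)=\ii y$. Then
$|\xi_1+\ii\xi_2|$ is constant for every input. So $\LMI(1)$ is infeasible, by
the implication 1) $\Rightarrow$ 2) of Theorem~\ref{thm:exact}.

For $d=1$, let $\Psi$ be $\rho$-Lipschitz, and let $\xi,y$ now denote errors.
They obey $\xi^+=R(\xi+[y;w])$ with $|w|\le\rho|y|$. At time $t$ the controller
knows $w(t)$, and hence the error $\xi(t+1)$. From time $1$ on, it can thus
enforce
\[
 y=-\frac{\xi_1}{2(1+\rho^2)}\ \text{ if }|\xi_1|\ge2\rho|\xi_2|,
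 \qquad y=0\ \text{ otherwise}.
\]
Inside this cone,
\[
 |\xi^+|^2\le|\xi|^2-|\xi_1||y|+(1+\rho^2)y^2
 =|\xi|^2-\frac{\xi_1^2}{4(1+\rho^2)},
\]
so $|\xi|$ shrinks by a fixed factor. Outside it, $\xi$ is only rotated, and it
reenters the cone within a bounded number of steps. The error therefore decays
exponentially.
\end{proof}

\begin{proof}[Proof of 2)]
\emph{Step 1: the plant.} Let $n=50d$ and identify $\C^n$ with $\R^{2n}$.
Choose angles $\phi_j$ such that the numbers $\ee^{\ii(\phi_i-\phi_j)}$,
$i\ne j$, are distinct and differ from $1$. Let
$\Lambda=\theta\operatorname{diag}(\ee^{\ii\phi_j})$, where $\theta\in[0.9,1)$
is fixed in Step 4. Define
\[
 W_0(p)=|p|^2+\frac1n\Bigl|\sum_jp_j\Bigr|^2,\qquad
 W_1(p)=\frac12\Bigl(|p|^2-\frac1n\Bigl|\sum_jp_j\Bigr|^2\Bigr).
\]
The kernel of $W_1$ consists of the complex multiples of the all-ones vector
$\mathbf 1$. The real matrices $R=(W_0-W_1)^{1/2}$ and
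$Q=(W_0-\Lambda^{-\top}W_1\Lambda^{-1})^{1/2}$ are well defined. The plant is
\[
 \xi^+=\Lambda^{-\top}(\xi+Ry)+Q\Psi(y),\qquad y^+=u .
\]
The elements of $\ker B^\top$ are the pairs $(p,0)$. For these,
$B_\Psi^\top(p,0)=Qp$ and $f=(\Lambda^{-1}p,\,R\Lambda^{-1}p+r)$. The
semidefinite form $\mathcal W(a,b)=W_1(a)+|b-Ra|^2$ satisfies
\begin{equation}\label{eq:lossless}
 \mathcal W(p,0)=W_0(p),\qquad \mathcal W(f)=W_0(p)-|Qp|^2+|r|^2 .
\end{equation}

\emph{Step 2: $\LMI(1)$ is infeasible.} Take $p^{(k)}=\Lambda^k\mathbf 1$ for
$k\ge1$, with $r^{(1)}=0$ and $r^{(k)}=-Rp^{(k-1)}$ for $k\ge2$. Then
$f^{(k)}=(p^{(k-1)},0)$ for $k\ge2$, and $\mathcal W(f^{(1)})=0$. Summing
\eqref{eq:lossless} gives $\sum_k(|Qp^{(k)}|^2-|r^{(k)}|^2)=0$. Summing
\eqref{eq:dual} would then give $(f^{(1)})^\top Wf^{(1)}<0$, which is
impossible.

\emph{Step 3: a controller or a martingale.} We use the polar form of the usual
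invariant set iteration; compare \cite{Blanchini}. Quadratic forms are extended
to $d$ columns by summation. For a compact convex symmetric set
$\cB\subset\R^{n_x\times d}$, put
\[
 \cT\cB=\operatorname{conv}\{f:\ (p,0)\in\cB,\ |r|\le|Qp|\}.
\]
The map $\cT$ is monotone. By Carath\'eodory's theorem and compactness, it
commutes with decreasing intersections. If the support function $V$ of $\cB$ is
a norm, then the support function of $\cT\cB$ is
\[
 \widehat V(e)=\max_{|w|\le|Ce|}\ \min_v\ V(Ae+Bv+B_\Psi w).
\]
Let $\cB_0$ be the unit ball. For $\delta\in(0,1)$, consider the decreasing
sets $\cB_{j+1}=\cB_0\cap(\cT\cB_j+\delta\cB_0)$.

Suppose that, for some $\delta$, some $\cB_j$ lies in the interior of $\cB_0$.
By convexity, $\cT\cB_j+\delta\cB_0=\cB_{j+1}\subset\cB_j$. The support function
$V$ of $\cB_j$ is then a norm with $\widehat V\le V-\delta|\cdot|$. The causal
controller that picks a minimizing $v$ makes $V$ decay geometrically. This
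persists for $|w|\le\rho|Ce|$ with $\rho$ slightly above one, which proves 2).

Otherwise, intersect the sets over $j$, and then over $\delta\downarrow0$. We
obtain a compact convex set $\cB$ that meets the unit sphere and satisfies
$\cB\subset\cT\cB$. It must contain some $(p,0)\ne0$, so after scaling we have
$\max_\cB\mathcal W=1$. A maximizer $s$ is a convex combination, with positive
weights, of points $f_i$ arising from $(p_i,0)\in\cB$. By \eqref{eq:lossless},
$\mathcal W(f_i)\le W_0(p_i)\le1$. Convexity forces $W_0(p_i)=1$ and
$\mathcal W(f_i-s)=0$. Each $(p_i,0)$ is thus again a maximizer. Choosing $i$
at random according to the weights, and repeating, gives a process
$p(t)\in\C^{n\times d}$ with
\begin{equation}\label{eq:tight}
 p(t+1)=\Lambda\bigl(p(t)+\mathbf 1g(t+1)\bigr),\qquad W_0(p(t))=1,
\end{equation}
where the rows $g(t)\in\C^{1\times d}$ are martingale differences.

\emph{Step 4: \eqref{eq:tight} is impossible for $\theta$ near one.} We have
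$1/2\le|p|^2\le1$ and $n|g|^2\le(1+1/\theta)^2\le5$. Let $\overline\E$ denote
the limit of time-averaged expectations, along a subsequence on which the
finitely many averages below converge. The balance for $|p|^2$ gives
\begin{equation}\label{eq:var}
 n\,\overline\E|g|^2\le\theta^{-2}-1 .
\end{equation}
Let $F=\sum_j|p_j|^4$, where $p_j$ now denotes row $j$ of $p$. For centered $g$,
$\E|x+g|^4\le|x|^4+8|x|^2\E|g|^2+3\E|g|^4$. Summing over the rows gives
$(\theta^{-4}-1)\overline\E F\le23\,\overline\E|g|^2$. By \eqref{eq:var},
$\overline\E F\le12/n$.

Next, expand $W_0(p(t+l))=1$ and condition on the past up to time $t$:
\[
 0\le1-W_0(\Lambda^lp(t))\le2n\sum_{k=1}^l\E_t|g(t+k)|^2 .
\]
So $\overline\E|1-W_0(\Lambda^lp)|\le2l(\theta^{-2}-1)$. On the other hand,
\[
 \theta^{-2l}W_0(\Lambda^lp)-1=\Bigl(1+\frac1n\Bigr)|p|^2-1
 +\frac1n\sum_{i\ne j}p_ip_j^*\,\ee^{\ii l(\phi_i-\phi_j)} .
\]
For $l=0,\dots,n^2-n$, this is an invertible Vandermonde system whose matrix
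does not depend on $\theta$. Hence $\overline\E|p_ip_j^*|=O(1-\theta)$ for
$i\ne j$, with a constant that depends only on $n$ and the angles.

The matrix $pp^*$ has rank at most $d$ and trace at least $1/2$. Its entries
have modulus at most one. Therefore
\[
 \frac1{4d}\le\overline\E|pp^*|^2
 =\overline\E F+\sum_{i\ne j}\overline\E|p_ip_j^*|^2
 \le\frac{12}{50d}+O(1-\theta).
\]
This is false when $\theta$ is close enough to one.
\end{proof}

\section{PROOF OF THEOREM \ref{thm:preview}}\label{app:preview}

\begin{proof}
Suppose 1) fails at $(z,\Delta)$, with left null vector $\ell$. View the first
two columns of each signal as one complex column. Let $\Psi$ act on this column
as $\Delta$, and as zero on the others. The product of $\ell$ with the complex
error column is multiplied by $z$ at each step, for every input. So 2) fails.

Now assume 1). By compactness, the rank condition persists for $|z|\ge\eta_0$
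with some $\eta_0\in(0,\eta)$. Call a finite or infinite sequence of matrices
with $d$ columns a \emph{chain} if, for $k\ge1$,
\[
 B^\top p_k=0,\qquad|r_k|\le\rho|B_\Psi^\top p_k|,\qquad
 p_{k-1}=A^\top p_k+C^\top r_k .
\]
Chains satisfy $|p_{k-1}|\le R|p_k|$, where $R=1+\|A\|+\rho\|C\|\|B_\Psi\|$.

\emph{Step 1: an infinite chain with $\sum_k\eta_0^{2k}|p_k|^2<\infty$ has
$p_0=0$.} The rank condition says that $|r|^2-\rho^2|B_\Psi^\top p|^2$ is
positive definite on the complex subspace $\{B^\top p=0,\ f=zp\}$. By Finsler's
lemma and compactness in $z$, there are $\kappa_1,\kappa_2>0$ such that
\[
 |p|^2\le\kappa_1\bigl(|r|^2-\rho^2|B_\Psi^\top p|^2\bigr)+\kappa_2|f-zp|^2
\]
whenever $B^\top p=0$ and $\eta_0\le|z|\le2R$. Suppose that
$S_j=\sum_{k\ge j}\sigma^{2k}|p_k|^2$ is finite for some
$\sigma\in[\eta_0,2R]$. Apply the inequality to the columns of
$\sum_{k\ge1}(p_k,r_k)z^{k-1}$, for which $f-zp=p_0$, and integrate over
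$|z|=\sigma$. Parseval's identity gives $S_1\le4R^2\kappa_2|p_0|^2$. The same
argument for the tails gives $S_{j+1}\le4R^2\kappa_2(S_j-S_{j+1})$.

Thus $S_j$ decays geometrically, with a ratio independent of $\sigma$. The
series therefore still converges when $\sigma$ is multiplied by a fixed factor
greater than one. After finitely many repetitions, it converges for
$\sigma=2R$. Since $|p_k|\ge R^{-k}|p_0|$, we get $p_0=0$.

\emph{Step 2: the linearized plant.} Fix $\eta_0<\eta_1<\eta_2<\eta$. There is
$N$ such that every chain of length $N$ with $|p_0|=1$ has $\eta_1^k|p_k|>1$
for some $1\le k\le N$. Otherwise, a diagonal limit would contradict Step 1.
Applying this repeatedly, every chain of length $L$ satisfies
$|p_0|\le(R/\eta_1)^N\eta_1^L|p_L|$. Fix $L$ so that this factor is less than
$\eta_2^L/2$.

Consider $e(k)=Ae(k-1)+Bv(k-1)+B_\Psi\Delta_k(Ce(k-1))$, where the $\Delta_k$
are linear maps of norm at most $\rho$. Each $p_L$ orthogonal to the subspace
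reachable in $L$ steps generates a chain through the adjoint recursion. It
satisfies $\langle p_L,e(L)\rangle=\langle p_0,e(0)\rangle$. Hence every unit
$e(0)$ can be steered to $|e(L)|<\eta_2^L/2$. By compactness, inputs with
$|v|\le\kappa_3$ suffice, for a constant $\kappa_3>0$ independent of $e(0)$ and
the $\Delta_k$. The minimizer of
$|e(L)|^2+(\eta_2^L/(2\kappa_3))^2|v|^2$ therefore satisfies
\begin{equation}\label{eq:steer}
 |e(L)|\le\eta_2^L|e(0)|,\qquad|v|\le2\kappa_3|e(0)| .
\end{equation}
It depends smoothly on the $\Delta_k$.

\emph{Step 3: the nonlinear plant.} Fix a reference, and first let $\Psi$ be
smooth. Let $\mathcal F(e_0,v)$ be the value at time $L$ of the solution of
\eqref{eq:error}, so that $\mathcal F(0,0)=0$. Define inputs $v_s$,
$0\le s\le1$, by a differential equation: $v_0=0$, and $dv_s/ds$ is the
minimizer from Step 2, for the initial error $e_0$ and the linearization along
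the solution with data $(se_0,v_s)$. The right side is smooth and bounded, so
the solution exists. By \eqref{eq:steer},
$|\frac{d}{ds}\mathcal F(se_0,v_s)|\le\eta_2^L|e_0|$. Integration shows that
$v_1$ achieves \eqref{eq:steer} for the nonlinear plant.

For a general $\rho$-Lipschitz $\Psi$, approximate it uniformly by smooth
$\rho$-Lipschitz maps and take a limit of the bounded inputs. Repeating the
construction every $L$ steps proves 2), with $\eta'=\eta_2$.
\end{proof}

\end{document}
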